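# THE MOMENT THRESHOLD FOR STRONG POINTWISE CONVERGENCE OF LINEAR NEAREST NEIGHBOR FITTING ON UNIFORM GRIDS

Claude

*Autonomous unpublished manuscript*

One record of a function in independent, identically distributed noise is sampled at stage $n$ at the points $h_n,2h_n,\dots,nh_n$, where the periods $h_n\sim1/n$ are distinct. For linear algorithms based on about $n^t$ neighbors, $0<t<1$, a suitable choice of periods and weights relaxes the known condition $\mathbf E|Z|^{1+1/t}<\infty$ by the factor $\exp\{-c(\log|Z|/\log\log|Z|)^{t/(1+t)}\}$, for every $c$ below an explicit constant. Above this constant, one noise distribution makes all such algorithms diverge at almost every point. Consequences for step and frequency response identification are given.

## 1. INTRODUCTION

Suppose that an unknown characteristic $g$ of a system is to be recovered from the record

$$(1)\quad Y(y)=g(y)+Z(y),\qquad 0<y\le1,$$

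where the errors $Z(y)$ are mutually independent copies of a zero-mean random variable $Z$. At stage $n$ the experimenter reads the record at $n$ equally spaced points. Georgiev [6] proposed a nearest neighbor algorithm for this problem. With about $n^t$ neighbors, $0<t<1$, it converges with probability 1 at each interior continuity point of a bounded $g$, provided that

$$(2)\quad \mathbf E|Z|^{1+1/t}<\infty .$$

In this paper we ask how far (2) can be weakened. The algorithm may be any linear one with the same resolution. The grids start at the origin and their periods may be chosen freely, as long as they are distinct, at most $1/n$, and asymptotic to $1/n$.

A point common to many grids carries only one error, so the question is an arithmetical one. In Section 2 we find the largest factor by which (2) can be relaxed, including the constant in its exponent. For this purpose we solve an extremal problem for fractional moments of multiplication tables. In Section 3 we return to the periods $1/n$ used in [6]. For them (2) is necessary, if the weights tend to zero and the noise has a regular tail.

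## 2. THE ALGORITHMS AND THEIR CONVERGENCE

Fix $0<t<1$ and put

$$q=1+t,\qquad \nu=1+1/t,\qquad S=\int_0^\infty\frac{u^{-t}}{1+u}\,du=\frac{\pi}{\sin\pi t}.$$

Thus $1/q+1/\nu=1$ and $t\nu=q$. Define the nondecreasing function

$$G(u)=\Big(\frac{\log u}{\log\log u}\Big)^{1/\nu}\quad(u\ge e^e),\qquad G(u)=G(e^e)\quad(0\le u<e^e).$$

The letter $p$ denotes a prime, $\#$ denotes cardinality, and $|J|$ is the length of an interval $J$. Throughout, $\ell=\log N$.

A *plan* is a sequence of distinct periods $0<h_n\le1/n$ with $nh_n\to1$. Its grids are $T_n=\{h_n,2h_n,\dots,nh_n\}$. Distinctness means that every stage has a new sampling rate; without it an old estimate could simply be repeated. A plan is *tight* if $h_n>1/(n+1)$ for all $n$, that is, if $T_n$ contains all multiples of $h_n$ in $(0,1]$.

A *linear algorithm* has the form

$$(3)\quad g_n(x)=\sum_y w_n(x,y)\,Y(y),$$

with nonrandom real weights that vanish for $y\notin T_n$. It is *of order $t$ at $x$* if, for some $B<\infty$,

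$$(4)\quad \liminf_{n\to\infty}\sum_{|y-x|\le Bn^{t-1}}|w_n(x,y)|>0 .$$

The algorithm of [6] with $k_n\asymp n^t$ neighbors satisfies (4) for all $0<x<1$. So does the kernel estimate of Priestley and Chao [14] with the same kernels and bandwidth $n^{t-1}$.

We shall use the following thinned nearest neighbor algorithm. For $N=1,2,4,\dots$ choose a set $F_N\subset(0,\infty)$. For $N\le n<2N$ take the $k_n$ points of $T_n$ nearest to $x$, breaking ties to the left. Let $V_n(x)$ consist of those which lie in $F_N$, and put

$$(5)\quad g_n(x)=\frac1{\#V_n(x)}\sum_{y\in V_n(x)}Y(y),$$

with $g_n(x)=0$ if $V_n(x)$ is empty.

Condition (2) comes from a theorem of Pruitt [15]. General weights were later treated by Georgiev [7], and for complete convergence of weighted sums of dependent variables see Sung [16]. Mukerjee [13] studied nearest neighbor regression with heavy-tailed errors in a different sampling model. An argument that treats each stage separately stops at tails of order $u^{-\nu}$, because (4) and Hölder's inequality give $\sum_y|w_n(x,y)|^\nu\ge\mathrm{const}/n$. The next theorem passes this limit.

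**Theorem 1.** Let

$$(6)\quad c_t=\nu\,t^{-1/\nu}S^{1/q}=\frac{1+t}{t^2}\Big(\frac{\pi t}{\sin\pi t}\Big)^{1/(1+t)},$$

and consider the condition

$$(7)\quad \mathbf EZ=0,\qquad \mathbf E\,|Z|^{\nu}e^{-cG(|Z|)}<\infty .$$

(a) Let $0<c<c_t$. There are a plan and sets $F_N$, depending only on $t$ and $c$, with the following property. If $k_n\asymp n^t$ and (7) holds, then algorithm (5) is of order $t$ and

$$g_n(x)\to g(x)\quad\text{with probability 1}$$

at every continuity point $x\in(0,1)$ of $g$. If $c<(1+t)/t^2$, the plan may be taken tight.

(b) Let $c>c_t$. There is a symmetric noise distribution satisfying (7) with the following property. For every plan there is a Lebesgue null set such that, for all $x\in(0,1)$ outside it, all $g$, and all linear algorithms of order $t$ at $x$,

$$(8)\quad \mathbf P\{\sup_n|g_n(x)|=\infty\}\ge1/4 .$$

This probability equals 1 if the weights $w_n(x,y)$ are bounded in $n$ and $y$.

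The constant (6) comes from the following result. For a finite set $D\subset(0,\infty)$ let $m_{D,N}(y)$ be the number of representations $y=id$ with $d\in D$ and $i\in\{1,\dots,N\}$.

**Theorem 2.** For fixed $q=1+t\in(1,2)$, as $N\to\infty$,

$$(9)\quad \max_{\#D=N}\ \sum_y m_{D,N}(y)^q=N^2\exp\big\{(qS^{1/q}+o(1))\,G(N)\big\}.$$

For $q=2$ the sum in (9) is a greatest common divisor sum of the kind introduced by Gál [5]. Gilboa and Pinchasi [8] used a bound $O(N^{2+\varepsilon})$ of this kind to study unions of progressions. After the work of Bondarenko and Seip [2], de la Bretèche and Tenenbaum [3] proved that the supremum of $N^{-1}\sum\gcd(d,d')/\sqrt{dd'}$ over sets of $N$ integers is

$$\exp\big\{(2\sqrt2+o(1))(\log N\,\log\log\log N/\log\log N)^{1/2}\big\}.$$

Interpolation from this result does not give the correct power of $\log N$ in (9), since $1/\nu<1/2$. We know of no earlier solution for $1<q<2$.

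Several ideas below are borrowed. The product rule for operator norms is classical; see Beckner [1]. Concentration on one valuation of each prime appears in Koukoulopoulos and Maynard [12] and in Green and Walker [10]. Sets of integers defined by their numbers of prime factors in several ranges are used in [2]. Counting the prime factors of a product is the method of Erdős [4] for the multiplication table.

We begin with an inequality for a single prime. Let $0<\delta<t$, $r=q/(1+\delta)$ and $\rho=p^{-1/q}$. For sequences indexed by $\mathbb Z$ put

$$(A_pf)_j=\sum_{i\ge0}\rho^if_{j-i},\qquad \alpha_p=\sup\{\|A_pf\|_q:\|f\|_r=1\}.$$

Young's inequality and $\|f\|_q\le\|f\|_r$ give $\alpha_p\le(1-\rho)^{-1}$.

**Lemma 1.** For every $\eta>0$ there is $K\ge e$ such that, whenever $\delta\le1/K$ and $p\delta^q\ge K$,

$$(10)\quad \Big(1-\frac1p\Big)\alpha_p^q\le1+\frac{1+\eta}{p}\Big(\frac{t}{\delta\log(p\delta^q)}\Big)^t .$$

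**Proof.** The assumptions imply $\rho\le1/K\le1/2$. It suffices to consider $f\ge0$ with $\|f\|_r=1$ and, after a shift, with largest term $f_0$. Put $\varphi=A_pf$ and $\varepsilon=(1-f_0^r)^{1/r}$.

We have $\varphi_j=f_j+\rho\varphi_{j-1}$. Subadditivity of $u^t$ gives $(a+b)^q\le a^q+qa^tb+b^q$ for $a,b\ge0$. Hence

$$\Big(1-\frac1p\Big)\|\varphi\|_q^q\le\|f\|_q^q+q\rho\sum_jf_j^t\varphi_{j-1}.$$

In the last sum the term $j=0$ is at most $\varphi_{-1}\le\varepsilon/(1-\rho)$. By Hölder's inequality the other terms add up to at most $\varepsilon^t\|\varphi\|_q\le\varepsilon^t/(1-\rho)$. Therefore

$$(11)\quad \Delta:=\Big(1-\frac1p\Big)\|\varphi\|_q^q-1\le\frac{q\rho}{1-\rho}(\varepsilon+\varepsilon^t)-\big(1-\|f\|_q^q\big).$$

We may assume $\Delta>0$, and then $\varepsilon>0$. Since $q-r=r\delta$, we have the two bounds

$$\|f\|_q^q\le f_0^{\,q-r}=(1-\varepsilon^r)^\delta\le1-\delta\varepsilon^q,$$

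$$\|f\|_q^q\le1-\varepsilon^r+\varepsilon^q\le1-r\delta\,\varepsilon^q\log(1/\varepsilon).$$

The first bound and (11) give $\delta\varepsilon^q<8\rho\varepsilon^t$, that is, $\varepsilon<8(p\delta^q)^{-1/q}$. The second bound now gives $\Delta\le qa\varepsilon^t-b\varepsilon^q$, where

$$a=\frac{\rho}{1-\rho}\big(1+(8K^{-1/q})^{1-t}\big),\qquad b=\frac{\delta}{1+\delta}\big(\log(p\delta^q)-q\log8\big).$$

For large $K$ the ratios $a/\rho$ and $b/(\delta\log(p\delta^q))$ are uniformly close to 1. The maximum of $qa\varepsilon^t-b\varepsilon^q$ over $\varepsilon>0$ is $a^q(t/b)^t$, and (10) follows. $\square$

The next lemma constructs a small set which meets each of $N$ grids in many points. Put

$$S_\kappa=\int_0^\infty\frac{(\kappa+u)^{-t}}{1+u}\,du,\qquad\text{so that}\qquad S_0=S,\quad S_1=1/t .$$

**Lemma 2.** Let $\kappa\in\{0,1\}$ and $0<\gamma<\nu S_\kappa^{1/q}$. For every large $N$ there are distinct numbers $h_n$, $N\le n<2N$, a set $F_N$ and a number $\theta_N=N^{o(1)}$ such that every bounded interval $J\subset(0,\infty)$ with $|J|\ge N^{t/2-1}$ satisfies

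$$(12)\quad \#(J\cap F_N\cap h_n\mathbb Z)\ge\theta_NN|J|,\qquad N\le n<2N,$$

$$(13)\quad \#(J\cap F_N)\le\theta_N^{\nu}N^2|J|\,e^{-\gamma G(N)} .$$

If $\kappa=0$, then $1-3/\ell\le nh_n\le1$, and the $h_n$ may be chosen outside any given finite set. If $\kappa=1$, then $1/(n+1)<h_n\le1/n$.

**Proof.** Write $G=G(N)$. Note that $\log\ell=o(G)$ and $G\log\ell=o(\ell)$.

*Parameters.* Fix $0<\varepsilon<1$ and finitely many numbers $0=u_0<u_1<\dots<u_{j_0}$. For $1\le j\le j_0$ let $P_j$ be the set of primes in $(\ell^{1+u_{j-1}},\ell^{1+u_j}]$, and put

$$\mu_j=\sum_{p\in P_j}\frac1p,\qquad v_j=\kappa+u_j,\qquad\sigma=\sum_j\mu_jv_j^{-t},\qquad \xi=\Big(\frac{(1-\varepsilon)\ell}{\sigma\log\ell}\Big)^{1/q},$$

$$a_j=\lfloor\mu_j(\xi/v_j)^t\rfloor,\qquad b_j=\lceil\mu_j(\xi/v_j)^q\rceil,\qquad a=\sum_ja_j .$$

By Mertens' theorem $\mu_j\to\int_{u_{j-1}}^{u_j}du/(1+u)$. Hence $a_j\asymp G$, $b_j\asymp\ell/\log\ell$, and

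$$(14)\quad a=(1-\varepsilon)^{1/\nu}\sigma^{1/q}G+O(1),\qquad \sum_jb_jv_j\log\ell=(1-\varepsilon+o(1))\ell .$$

The limit of $\sigma$ is a lower Riemann sum for $S_\kappa$. We can therefore choose $\varepsilon$ and the $u_j$ so that $\lim\nu a/G>\gamma$.

*Sets of integers.* Consider integers whose prime factors all lie in $\bigcup P_j$, and count these factors with multiplicity. Let $\mathcal A$, $\mathcal B$, $\mathcal C$ consist of those which, for every $j$, have exactly $a_j$, $b_j$, $a_j+b_j$ factors in $P_j$, respectively. Then $\mathcal A\cdot\mathcal B\subset\mathcal C$ and $\max\mathcal A=N^{o(1)}$.

Let $H_j(b)=\sum1/d$, where $d$ runs over the integers composed of exactly $b$ primes from $P_j$. Counting the prime factors of $dp$ gives

$$(b+1)H_j(b+1)=\sum_d\frac1d\sum_{p\in P_j}\frac{1+\operatorname{ord}_pd}{p}.$$

Thus $(b+1)H_j(b+1)/H_j(b)$ lies between $\mu_j$ and $\mu_j+b/\ell$. With $\Pi=\prod_j(v_j/\xi)^{a_j}$ we obtain

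$$(15)\quad \sum_{s\in\mathcal A}\frac1s\ge\prod_j\frac{\mu_j^{a_j}}{a_j!},\qquad \frac{\sum_{m\in\mathcal C}1/m}{\sum_{d\in\mathcal B}1/d}\le\prod_j\Big(\frac{\mu_j+o(1)}{b_j}\Big)^{a_j}\le e^{o(G)}\Pi^q .$$

Define $\theta_N=\ell^{-1}\prod_j\mu_j^{a_j}/a_j!$. Then $\theta_N=N^{o(1)}$, and Stirling's formula gives $\theta_N\ge e^{a+o(G)}\Pi^t$. Consequently

$$(16)\quad \Pi^q\le\theta_N^\nu\,e^{-\nu a+o(G)} .$$

Since $\log\max\mathcal B=O(\ell)$, the set $\mathcal B$ is covered by $O(\ell^2)$ intervals of the form $[X,(1+1/\ell)X)$. One of them meets $\mathcal B$ in a set $D$ such that

$$(17)\quad \sum_{d\in\mathcal B}\frac1d\le\ell^3\,\frac{\#D}{X}.$$

*Periods.* We claim that the $h_n$ can be taken from at most $17N\ell/\#D$ dilates $\tau D$, each with $1/4\le\tau XN\le1$.

Let $\kappa=0$. By (14),

$$\#D\le\prod_j\binom{\#P_j+b_j}{b_j}\le\prod_j\Big(\frac{2e\,\ell^{1+u_j}}{b_j}\Big)^{b_j}=N^{1-\varepsilon+o(1)}\le N/\ell .$$

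Cut $[N,2N)$ into at most $2N/\#D$ runs of at most $\#D$ consecutive integers. For a run ending at $n'$ choose $\tau$ with $1-2/\ell\le\tau Xn'\le1-1/\ell$, and assign distinct elements of $\tau D$ to its members. Then $1-3/\ell\le nh_n\le1$. All unwanted coincidences are avoided by excluding finitely many values of $\tau$ at each step.

Let $\kappa=1$. Now (14) gives $\max\mathcal B\le N$. Choose $\tau XN$ uniformly in $[1/4,1]$. For fixed $n$ and $d\in D$, the event $1/(n+1)<\tau d\le1/n$ has probability at least $1/(8N)$. For different $d$ these events are disjoint, because the larger of two elements of $D$ is at least $1+1/N$ times the smaller. Hence $\lceil16N\ell/\#D\rceil$ independent dilates all miss $(1/(n+1),1/n]$ with probability at most $N^{-2}$. Some choice of dilates therefore serves every $n$. The claim is proved.

*The set $F_N$.* Let $F_N$ consist of all positive integer multiples of the numbers $\tau sd$, where $\tau$ is one of the chosen factors, $s\in\mathcal A$ and $d\in D$.

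The length of $J/\tau$ lies between $XN|J|$ and $4XN|J|$, and so exceeds every product $sd$. This interval therefore contains at most $8XN|J|/(sd)$ multiples of $sd$. Sum over the distinct products $sd$ and over $\tau$. By (15) and (17),

$$\#(J\cap F_N)\le\frac{17N\ell}{\#D}\cdot8XN|J|\sum_{m\in\mathcal C}\frac1m\le N^2|J|\,e^{o(G)}\Pi^q .$$

Together with (16), this proves (13).

For (12) we use the fundamental lemma of the sieve ([11], Theorem 2.5) in the following form. There are absolute constants $c_0,C_0>0$ such that, for $z\ge2$, every interval of length $H\ge z^{C_0}$ contains at least $c_0H/\log z$ integers without prime factors $\le z$. Take $z=\ell^{1+u_{j_0}}$.

The interval $J/h_n$ has length at least $N|J|\ge N^{t/2}$. For each $s\in\mathcal A$ it thus contains at least $c_0N|J|/(s\log z)$ integers $i=ss'$ with $s'$ free of primes $\le z$. Different $s$ give different $i$, and all the points $ih_n$ lie in $F_N$. Since $c_0/\log z\ge1/\ell$, the first part of (15) gives (12). $\square$

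**Proof of Theorem 2.** For the lower bound use Lemma 2 with $\kappa=0$, and take $D=\{h_n:N\le n<2N\}$ and $J=(0,1/4]$. A point $ih_n\in J$ has $i\le N$. By (12), (13) and Hölder's inequality,

$$\tfrac14\theta_NN^2\le\sum_{y\in J\cap F_N}m_{D,N}(y)\le\|m_{D,N}\|_q\,\theta_NN^{2/\nu}e^{-\gamma G(N)/\nu}.$$

Letting $\gamma$ approach $\nu S^{1/q}$ gives the lower bound in (9).

For the upper bound let $\#D=N$. The primes $p\le N$ generate a free abelian subgroup of the multiplicative group $(0,\infty)$. Identify each of its cosets with a lattice having one coordinate for each prime. On every coset,

$$m_{D,N}(y)\le N^{1/q}\sum_{i\le N}i^{-1/q}\,1_D(y/i)\le N^{1/q}\Big(\bigotimes_{p\le N}A_p\Big)1_D(y).$$

The norm of this tensor product is at most $\prod\alpha_p$. Indeed, let $A,A'$ act in the variables $j,j'$ with norms $\alpha,\alpha'$. Since $r\le q$, Minkowski's inequality gives

$$\|(A\otimes A')f\|_q\le\alpha\big\|\,\|A'f\|_{r;\,j}\big\|_{q;\,j'}\le\alpha\big\|\,\|A'f\|_{q;\,j'}\big\|_{r;\,j}\le\alpha\alpha'\|f\|_r ,$$

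and induction applies. Summing over the cosets and using $q/r=1+\delta$, we get

$$(18)\quad \sum_ym_{D,N}(y)^q\le N^{2+\delta}\prod_{p\le N}\alpha_p^q .$$

Fix $\eta>0$, take $K$ from Lemma 1, and put

$$\xi=\Big(\frac{\ell}{S\log\ell}\Big)^{1/q},\qquad\delta=\frac{t}{\xi\log\ell},\qquad Q=\delta^{-q}.$$

Then $\log Q\sim\log\ell$, $S\xi^t=S^{1/q}G(N)$ and $\delta\ell=tS\xi^t$.

For $p<KQ$ we use $\alpha_p\le(1-p^{-1/q})^{-1}$. By Chebyshev's estimate these primes contribute to $\log\prod\alpha_p^q$ at most

$$O(Q^{t/q}/\log Q)=O\big(\xi^t(\log\ell)^{t-1}\big)=o(G(N)).$$

For the other primes we use Mertens' formula $\sum_{p\le v}1/p=\log\log v+\mathrm{const}+O(1/\log v)$. Partial summation and the substitution $v=Q^{1+u}$ give

$$\sum_{p\ge KQ}\frac1{p\log^t(p/Q)}\le\int_Q^\infty\frac{dv}{v\log v\,\log^t(v/Q)}+O\Big(\frac1{\log Q}\Big)=\frac{S+o(1)}{\log^tQ}.$$

By (10), their contribution is at most $O(\log\ell)+(1+\eta+o(1))S\xi^t$. The right side of (18) is therefore at most $N^2\exp\{(q+\eta+o(1))S^{1/q}G(N)\}$. As $\eta$ is arbitrary, (9) follows. $\square$

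**Proof of Theorem 1(a).** Take $\kappa=1$ if $c<(1+t)/t^2=\nu/t$, and $\kappa=0$ otherwise. In either case there is $\gamma$ with $ct^{1/\nu}<\gamma<\nu S_\kappa^{1/q}$. Put $h_n=1/n$ for small $n$, and apply Lemma 2 successively to all large powers $N$ of 2. This gives a plan, which is tight if $\kappa=1$. The first few sets $F_N$ are immaterial.

Fix a continuity point $x\in(0,1)$ and let $N\le n<2N$ be large. The $k_n$ nearest neighbors of $x$ are consecutive multiples of $h_n$. They span an interval of length $\asymp N^{t-1}$ and lie within $O(N^{t-1})$ of $x$. Put $U_N=\bigcup_{N\le n<2N}V_n(x)$. By (12) and (13), there is a constant $c_1>0$ such that

$$\#V_n(x)\ge u_N:=c_1\theta_NN^t,\qquad \#U_N=O\big(u_N^\nu e^{-\gamma G(N)}\big).$$

In particular $V_n(x)$ is nonempty, (4) holds, and the average of $g$ over $V_n(x)$ tends to $g(x)$.

Put $z_N=u_N/\ell^2=N^{t+o(1)}$, so that $G(z_N)\sim t^{1/\nu}G(N)$. The function $u^\nu e^{-cG(u)}$ is eventually increasing. By (7) and Markov's inequality,

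$$\mathbf P\Big\{\max_{y\in U_N}|Z(y)|>z_N\Big\}\le\exp\{-(\gamma-ct^{1/\nu}+o(1))G(N)\}.$$

These bounds are summable over the powers of 2. With probability 1, therefore, the errors used at all late stages coincide with their truncations $Z(y)1_{\{|Z(y)|\le z_N\}}$.

The mean of a truncated error tends to zero. Also $\mathbf EZ^2<\infty$, because $\nu>2$. By Bernstein's inequality, the average of the truncated errors over $V_n(x)$ differs from its mean by more than $\varepsilon$ with probability at most

$$2\exp\Big\{-\frac{u_N\varepsilon^2}{2\mathbf EZ^2+2\varepsilon z_N}\Big\}\le2e^{-\varepsilon\ell^2/3}$$

for large $N$. This is summable over $n$, and the Borel–Cantelli lemma finishes the proof. $\square$

For part (b) we need a standard symmetrization argument. Given an algorithm (3) and a point $x$, put

$$W(y)=\sup_n\min\{1,|w_n(x,y)|\}.$$

Sums involving $W$ extend over the countable set on which it is positive.

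**Lemma 3.** If $\sum_y\mathbf P\{W(y)|Z|>C\}=\infty$ for every $C>0$, then (8) holds. For bounded weights the probability in (8) is 1.

**Proof.** Let $g_n'$ be computed with an independent copy $Z'(\cdot)$ of the noise, and put $\tilde Z=Z-Z'$. Choose $b$ with $\mathbf P\{|Z|\le b\}\ge1/2$. Then

$$\mathbf P\{W(y)|\tilde Z(y)|>C\}\ge\tfrac12\mathbf P\{W(y)|Z|>C+b\}.$$

By the second Borel–Cantelli lemma, the numbers $M_n=\max_y|w_n(x,y)\tilde Z(y)|$ are unbounded with probability 1.

Condition on all $|\tilde Z(y)|$ and choose a subsequence along which $M_n\to\infty$. The signs of the nonzero $\tilde Z(y)$ are independent and symmetric. Reversing the sign of a largest term shows that $|g_n(x)-g_n'(x)|\ge M_n$ with conditional probability at least $1/2$. By Fatou's lemma, $g_n(x)-g_n'(x)$ is unbounded with probability at least $1/2$. This gives (8).

For bounded weights the event in (8) is unaffected by finitely many errors, so Kolmogorov's zero-one law applies. $\square$

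**Proof of Theorem 1(b).** Choose $c_t<c'<c$ and a symmetric $Z$ such that

$$(19)\quad \mathbf P\{|Z|>u\}=u^{-\nu}e^{c'G(u)}\quad\text{for all large }u .$$

Condition (7) holds because $\sum_je^{-(c-c')G(2^j)}<\infty$.

Fix a plan and an exponent $q'\in(q,2)$, with conjugate exponent $\nu'<\nu$. Let $N$ run over the powers of 2 and put

$$m_N(y)=\#\{n\in[N,2N):y\in T_n\},\qquad J_N(x)=\{y:|y-x|\le N^{t-1}\ell\}.$$

The periods are distinct, so $m_N\le m_{D,2N}$ for a set $D$ of $2N$ numbers. Moreover,

$$\int_0^1\sum_{y\in J_N(x)}m_N(y)^q\,dx\le2N^{t-1}\ell\sum_ym_N(y)^q .$$

The integrand exceeds $\ell^2$ times the right side on a set of measure at most $\ell^{-2}$, and these measures are summable. The same holds with $q'$ in place of $q$. Apply Theorem 2 with each of the two exponents. For all $x$ outside a null set which does not depend on the algorithm, and all large $N$, we obtain

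$$(20)\quad \sum_{y\in J_N(x)}m_N(y)^q\le N^qe^{(qS^{1/q}+o(1))G(N)},\qquad\sum_{y\in J_N(x)}m_N(y)^{q'}\le N^{q+o(1)} .$$

Fix such an $x$ and an algorithm of order $t$ at $x$. Summing (4) over $N\le n<2N$ gives, for some $c_2>0$ and all large $N$,

$$(21)\quad \sum_{y\in J_N(x)}m_N(y)W(y)\ge c_2N .$$

Suppose that

$$(22)\quad \sum_yW(y)^\nu e^{c'G(1/W(y))}<\infty .$$

By (6) there is $0<s<t$ with $c's^{1/\nu}>\nu S^{1/q}$. We split the sum in (21) at $W(y)=N^{-s}$.

The points with $W(y)\le N^{-s}$ satisfy $\sum W(y)^\nu=O(e^{-c'G(N^s)})$. By Hölder's inequality and (20), they contribute at most

$$N\exp\{(S^{1/q}-c's^{1/\nu}/\nu+o(1))G(N)\}=o(N).$$

The points with $W(y)>N^{-s}$ satisfy $\sum W(y)^{\nu'}=O(N^{s(\nu-\nu')})$. By Hölder's inequality with exponents $q',\nu'$, they contribute at most

$$N^{q/q'+s(\nu/\nu'-1)+o(1)} .$$

This is also $o(N)$, because $q/q'+t(\nu/\nu'-1)=q-t=1$ and $s<t$.

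We have contradicted (21), so the series (22) diverges. For each $C\ge1$, relation (19) shows that $\mathbf P\{W(y)|Z|>C\}$ is at least a positive constant times the general term of (22). Lemma 3 completes the proof. $\square$

## 3. APPLICATIONS IN STEP AND FREQUENCY RESPONSE IDENTIFICATION

Let a unit step be applied at time zero to a linear system of unknown order. The measured output has the form (1), with $g$ the step response. In [6] it is read at the instants $1/n,2/n,\dots,1$. The next result shows that the change of periods in Theorem 1(a) is essential.

**Theorem 3.** Let $h_n=1/n$ and $0<x<1$. Let algorithm (3) be of order $t$ at $x$, with $\max_y|w_n(x,y)|\to0$. Assume that $\psi(u)=u^\nu\mathbf P\{|Z|>u\}$ is eventually nonincreasing. If $\mathbf E|Z|^\nu=\infty$, then $\sup_n|g_n(x)|=\infty$ with probability 1.

**Proof.** Otherwise Lemma 3 gives $\sum_y\mathbf P\{W(y)|Z|>C\}<\infty$ for some $C$. Enlarge $C$ so that $\psi$ is nonincreasing on $[C,\infty)$. Let $M,N$ denote powers of 2. Let $R_M$ be the part of this series over the fractions $y$ with reduced denominator in $[M,2M)$.

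Put $J=[x-BN^{t-1},x+BN^{t-1}]$. By (4), for some $c_2>0$ and all large $N$,

$$\sum_{N\le n<2N}\ \sum_{y\in J}|w_n(x,y)|\ge c_2N .$$

The points with $W(y)<1/N$ contribute $O(N^t)$. At most one fraction in $J$ has denominator below $|J|^{-1/2}$, and it contributes $o(N)$.

Every remaining point has its denominator in some $[M,2M)$ with $M\le N$ and $4M^2|J|\ge1$. For each $M$ there are at most $8M^2|J|$ such points. Each belongs to at most $2N/M$ of the grids and satisfies

$$W(y)^\nu\le C^\nu\,\mathbf P\{W(y)|Z|>C\}/\psi(CN).$$

Hölder's inequality, applied for each $M$, now gives

$$\psi(CN)^{1/\nu}\le\mathrm{const}\sum_{M\le N}(M/N)^{2/q-1}R_M^{1/\nu}.$$

Since $q<2$ and $\sum R_M<\infty$, Young's inequality yields $\sum_N\psi(CN)<\infty$. Thus $\mathbf E|Z|^\nu<\infty$, a contradiction. $\square$

As an example take $k_n\asymp\sqrt n$. With the periods $1/n$, a finite third moment is sufficient by [6] and necessary in the setting of Theorem 3. With a suitable plan, algorithm (5) identifies the step response as soon as $\mathbf EZ=0$ and

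$$\mathbf E\,|Z|^3e^{-cG(|Z|)}<\infty,\qquad G(u)=(\log u/\log\log u)^{1/3},$$

for some $c<6(\pi/2)^{2/3}=8.107\ldots$. No plan and no linear algorithm of order $1/2$ admits a larger constant. For $c<6$ each period need only be moved within $(1/(n+1),1/n]$. This already covers all tails $u^{-3}(\log u)^A$, however large $A$ is.

The same results apply to the amplitude and phase characteristics measured at the frequencies $h_n,\dots,nh_n$. Model (1) then means that each measurement is stored and used again whenever its frequency recurs.

We have not decided the case $c=c_t$. For tight plans Theorem 1 determines the function $G$, but places the critical constant only between $(1+t)/t^2$ and $c_t$. Part (b) concerns almost every point, linear algorithms, and grids that start at the origin. For overlaps of shifted progressions and their connection with the Kakeya problem, see Gilboa and Pinchasi [8] and Green and Ruzsa [9].
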